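# How Much Can a Label Be Worth? A Noise Threshold for Active MAP Inference in Binary Symmetric HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the maximum a posteriori (MAP) estimate of a binary symmetric hidden Markov chain of length $N$ can gain or lose when $k$ of its states are labeled and the others are re-estimated. The parameters are known, the initial estimate is a uniformly chosen MAP sequence, and the re-estimate is the nearest MAP sequence consistent with the labels. In terms of the Ising coupling $J>0$ and field $h>0$, the answer changes at $h=2J/3$. For $2J/3\le h<2J$, the expected gain per label is bounded uniformly in the observations. For $h<2J/3$ and $N/k\to\infty$, the best scheme gains $(c+o(1))\,k\ln(N/k)$ in expected overlap, and the worst scheme loses as much. We determine $c$ and show that batch schemes match adaptive ones to leading order. In this regime, if $2J/h$ is not an integer, placing one label in each of the longest frustrated domains yields a vanishing fraction of the optimal gain.

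## 1 Introduction

In active inference one pays for the true values of a few hidden variables in order to estimate the others better. For hidden Markov models (HMMs) there are efficient algorithms for choosing these variables under various objectives [3, 10]. Less is known about the size of the resulting error reduction when the estimator is the MAP, or Viterbi, sequence.

Allahverdyan and Galstyan [1] studied this for the binary symmetric HMM. Its posterior is an Ising chain with coupling $J$ and field $h$, and its MAP estimate passes through first-order transitions at $h=2J,\,J,\,2J/3,\dots$ as the noise grows [2]. Under an impenetrable wall approximation, and mainly for $J<h<2J$, they computed the gain from supervising short frustrated domains. The gain grew with the length of the domain, and they recommended supervising the longest domains first. This raises a question: *is there a limit to what a label can be worth?*

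Two effects compete. The information in a label decays exponentially with distance, but the label can overturn an arbitrarily long stretch of the MAP sequence. The closest earlier result that we know is due to Kuljus and Lember [11]. In a model with more than two states and a forbidden transition, they constructed observations for which one true label causes arbitrarily many expected errors. They asked whether two states, or positive transitions, would make labels harmless.

Here we answer the first question, without approximation, for all $0<h<2J$ under the tie-breaking conventions of Section 2. Long stretches can be overturned throughout this range. Nevertheless the value of a label stays bounded down to the *third* transition, $h=2J/3$, because of a trace identity for $2\times2$ matrices. For $h<2J/3$ the best and worst uses of $k$ labels change the expected overlap by
$$\pm\Big(\frac{2p_*}{\theta}+o(1)\Big)\,k\ln\frac Nk ,\qquad N/k\to\infty .$$
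Here $p_*$ is an explicit probability and $\theta$ is the positive zero of a pressure function. The case $k=1$ shows that neither condition suggested in [11] makes labels harmless.

Several of our tools are classical. The description of Ising ground states by domains and by a random walk is found in [5, 14], and ground states are compared with thermal states in [4]. The trace calculations are instances of Fricke's identities [6]. Logarithmic laws for the highest-scoring segment of a sequence, with a constant defined as our $\theta$ is, appear in [7, 8].

Section 2 fixes the setting. Section 3 describes the stretches that labels can overturn, and Section 4 computes their magnetization. Section 5 proves the main results, and Section 6 compares the optimum with heuristic schemes. Section 7 contains a discussion and open problems.

## 2 Active inference: the setting

### 2.1 MAP inference and the Ising chain

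The hidden sequence $\mathbf x=(x_1,\dots,x_N)$ is a stationary Markov chain on $\{\pm1\}$ with flip probability $q\in(0,\frac12)$. The observations $\mathbf y$ are obtained by flipping each $x_i$ independently with probability $\epsilon\in(0,\frac12)$. As in [2, 15], $p(\mathbf x|\mathbf y)\propto e^{-H(\mathbf x)}$, where
$$H(\mathbf x)=-J\sum_{i=1}^{N-1}x_ix_{i+1}-h\sum_{i=1}^Ny_ix_i,\qquad J=\tfrac12\ln\tfrac{1-q}{q},\quad h=\tfrac12\ln\tfrac{1-\epsilon}{\epsilon}.$$
Following [1], the estimate $\hat{\mathbf x}$ is drawn uniformly from the minimizers of $H$, independently of $\mathbf x$ given $\mathbf y$.

For $h>2J$ every unlabeled spin copies its observation. We therefore assume $h<2J$ and define an integer $m\ge1$ by
$$mh<2J\le(m+1)h. \tag{1}$$
Thus $m\ge3$ means $h<2J/3$, or equivalently $\epsilon>1/(1+e^{4J/3})$. All constants may depend on $J$ and $h$.

### 2.2 Supervising schemes

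A *scheme* reveals the true spins on a set $V$ of at most $k$ sites. Each site may be chosen using $\mathbf y$, $\hat{\mathbf x}$, the earlier labels and independent randomness. A *batch* scheme does not use the earlier labels.

The *re-estimate* $\tilde{\mathbf x}$ minimizes $H$ subject to the labels and, among such minimizers, is nearest to $\hat{\mathbf x}$ in Hamming distance. Any remaining ties are broken by a fixed rule. In particular, nothing changes if all labels confirm $\hat{\mathbf x}$. The overlap gain of [1] is
$$\Delta O=\mathbb E\Big[\sum_{i\notin V}(\tilde x_i-\hat x_i)\,x_i\;\Big|\;\mathbf y,\hat{\mathbf x}\Big].$$
It is twice the expected decrease in the number of errors at unlabeled sites. We write $\Delta\bar O$ for its average. Let $G^+(N,k)$ and $G^-(N,k)$ be the largest and smallest values of $\Delta\bar O$ over all schemes, and put
$$L=\ln(N/k).$$

### 2.3 Local fields

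Let $\rho=\tanh J=1-2q$ and $f(u)=\operatorname{artanh}(\rho\tanh u)$. The function $f$ is odd, with $|f|<J$ and $0<f'\le\rho$. The forward–backward recursions read
$$\alpha_i=f(\alpha_{i-1}+hy_i),\qquad \beta_i=f(\beta_{i+1}+hy_i),\qquad \alpha_0=\beta_{N+1}=0,$$
$$\mathbb E[x_i|\mathbf y]=\tanh(\alpha_{i-1}+hy_i+\beta_{i+1}). \tag{2}$$
A label at site $i$ replaces $\alpha_i$ and $\beta_i$ by $Jx_i$. This also holds for adaptively chosen sites, since each choice depends only on what has already been seen.

For a word $w$ of length $n$ in the letters $\pm$, let $p(w)$ be the probability that $y_1\cdots y_n=w$. Define its *magnetization*
$$M(w)=\sum_{i=1}^n\mathbb E[x_i\,|\,y_1\cdots y_n=w].$$
Suppose that an unlabeled interval $I$ carries the word $w$. The rest of the chain acts on $I$ through two fields in $[-J,J]$, whose effects contract by $\rho$ at each step. Hence
$$\Big|\sum_{i\in I}\mathbb E[x_i\,|\,\mathbf y,\text{labels}]-M(w)\Big|\le\frac{2J}{1-\rho}=\frac Jq=:C_0. \tag{3}$$

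Given past observations, the next hidden spin takes each value with probability at least $q$. Therefore
$$2q\,p(w)p(w')\le p(ww')\le2\,p(w)p(w'). \tag{4}$$
We will use (4) to count patterns. If the chain is cut into consecutive *slots* of length $n$, the number of slots carrying a word from a set $\mathcal U$ stochastically dominates
$$\mathrm{Binomial}\big(\lfloor N/n\rfloor,\;2q\,p(\mathcal U)\big). \tag{5}$$

## 3 Domain structure of re-estimation

Call a run of $m+2$ equal observations without labels a *wall*.

**Lemma 1.** *In any minimizer of $H$, with or without labels, an unlabeled spin that differs from one of its neighbors equals its observation. All spins of a wall equal their observations.*

*Proof.* If the first claim failed, flipping the spin would change $H$ by at most $-2h-2J+2J<0$. It follows that on a wall either $x_i=y_i$ throughout or $x_i=-y_i$ throughout. In the second case, flipping the wall would change $H$ by at most $4J-2h(m+2)<0$. ∎

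We view a word as a walk with steps $\pm1$. The word is *flat* if its highest and lowest levels, including the starting level, differ by at most $m$. Single letters are flat, and so are subwords of flat words.

A *component* is a maximal interval on which $\tilde x_i\ne\hat x_i$. A *piece* is a maximal unlabeled interval within a component.

**Lemma 2.** *For any labels:*

1. *every component contains a label;*
2. *two neighboring sites of a component, not both labeled, have the same value of $\hat x$;*
3. *the observations on a piece can be cut into at most two flat words.*

*Proof.* (1) The difference $H(\tilde{\mathbf x})-H(\hat{\mathbf x})$ is the sum of the costs of flipping the components separately, and each cost is nonnegative. An unlabeled component could be flipped back without raising $H$, giving a minimizer nearer to $\hat{\mathbf x}$.

(2) Otherwise the two spins differ in both $\hat{\mathbf x}$ and $\tilde{\mathbf x}$. At an unlabeled one of them, Lemma 1 gives $\hat x_i=y_i=\tilde x_i$, a contradiction.

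(3) By symmetry, let $\hat x=-1$ and $\tilde x=+1$ on the piece. Let $\sigma$ be the sum of the observations on a subinterval. Flipping that subinterval in $\hat{\mathbf x}$ cannot lower $H$, so $4J-2h\sigma\ge0$. Flipping it in $\tilde{\mathbf x}$ moves towards $\hat{\mathbf x}$ and must raise $H$ strictly, so $4J+2h\sigma>0$. By (1), $-m\le\sigma\le m+1$.

If the walk starts at its maximum, it is flat. Otherwise cut it one step before it first reaches its maximum $a$. The two parts stay in $[a-m-1,a-1]$ and $[a-m,a]$ respectively. ∎

Cut every piece in this way. The *score* of a piece is the sum of $|M|$ over its flat words, and the score of a component is the sum over its pieces. Let $W$ be the total score. Every piece adjoins a label in its component, so there are at most $2k$ pieces and $4k$ flat words. Conditioning on the labels and using (3), we obtain
$$|\Delta O|\le2\,\mathbb E[W|\mathbf y,\hat{\mathbf x}]+8C_0k. \tag{6}$$
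It remains to see how strongly a flat word can be magnetized.

## 4 Magnetization of flat words

Close a word $w$ into a ring and add a uniform field $\eta$. The transfer matrices of the letters $+$ and $-$ are
$$A=K\begin{pmatrix}e^{\eta+h}&0\\0&e^{-\eta-h}\end{pmatrix},\quad B=K\begin{pmatrix}e^{\eta-h}&0\\0&e^{-\eta+h}\end{pmatrix},\quad K=\frac1{\sqrt{2\sinh2J}}\begin{pmatrix}e^J&e^{-J}\\e^{-J}&e^J\end{pmatrix}.$$
They have determinant one. Let $Z_w(\eta)$ be the trace of their product along $w$. The total magnetization of the ring at $\eta=0$ is $(\ln Z_w)'(0)$. Flipping all spins shows that $Z_w(-\eta)$ is obtained from $Z_w(\eta)$ by interchanging $A$ and $B$. The bound (3) also holds for a proper arc of a ring, by conditioning on the spins outside the arc.

### 4.1 The first two non-trivial regimes

**Lemma 3.** *If $m\le2$, every flat word satisfies $|M(w)|\le C_0+2$.*

*Proof.* Place the walk on the levels $\{0,1,2\}$. Add at most one letter at each end so that it starts and ends at level $1$; if it already does, append $+-$. The new word $w'$ consists of blocks $+-$ and $-+$. Thus $Z_{w'}$ is the trace of a product of the matrices $X=AB$ and $Y=BA$.

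These two matrices have the same trace $\tau$. Put $Q=X+Y-\tau I$. The Cayley–Hamilton theorem gives
$$QX=YX-I=YQ,\qquad QY=XY-I=XQ .$$
The matrix $Q$ has zero trace and positive off-diagonal entries, so it is invertible. Conjugation by $Q$ interchanges $X$ and $Y$, and hence $Z_{w'}(\eta)=Z_{w'}(-\eta)$.

The ring therefore has total magnetization exactly zero. The added sites contribute at most $2$ in absolute value, and (3) completes the proof. ∎

### 4.2 Further regimes

With a fourth level the cancellation fails. Consider
$$w_0={+}{+}{+}{-}{-}{+}{-}{-}\,,$$
whose walk is $0,1,2,3,2,1,2,1,0$. All its powers are flat when $m\ge3$.

For any $2\times2$ matrix $U$, substituting $A^2=(\operatorname{tr}A)A-I$ gives
$$\operatorname{tr}(A^3UAU)-\operatorname{tr}(A^2UA^2U)=\operatorname{tr}(A^2U^2)-\operatorname{tr}(AUAU)=\det(AU-UA).$$
The last step uses $\det C=-\frac12\operatorname{tr}C^2$ for traceless $C$. Taking $U=B^2=(\operatorname{tr}B)B-I$, we find
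$$Z_{w_0}(\eta)=\operatorname{tr}\big[(A^2B^2)^2\big]+(\operatorname{tr}B)^2\det(AB-BA).$$
The first term and the determinant are symmetric in $A$ and $B$. Direct calculation gives
$$\det(AB-BA)=4K_{12}^2\sinh^22h,\qquad(\operatorname{tr}B)^2-(\operatorname{tr}A)^2=-4K_{11}^2\sinh2h\,\sinh2\eta .$$
Consequently
$$Z_{w_0}(\eta)-Z_{w_0}(-\eta)=-\frac{4\sinh^32h}{\sinh^22J}\,\sinh2\eta. \tag{7}$$

Write $Z_{w_0}=\lambda+\lambda^{-1}$, where $\lambda(\eta)>1$ is the Perron eigenvalue. By (7), $\lambda'(0)<0$. Since $Z_{w_0^n}=\lambda^n+\lambda^{-n}$, the bound (3) yields
$$\lim_{n\to\infty}M(w_0^n)/n=\lambda'(0)/\lambda(0)<0. \tag{8}$$
So a flat word with equally many pluses and minuses can have a magnetization proportional to its length.

To measure how often such words occur, let $\mathcal F_n$ be the set of flat words of length $n$, and define
$$\Lambda(s)=\lim_{n\to\infty}\frac1n\ln\sum_{w\in\mathcal F_n}p(w)\,e^{sM(w)}. \tag{9}$$
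We use the following standard theorem [13, Ch. 5; 12, Ch. 4]. Let $g_0,g_1$ be Hölder functions on a mixing subshift of finite type. Weight each admissible $n$-block by the exponential of the $n$-step Birkhoff sum of $g_0+sg_1$, evaluated at any point of its cylinder. Then the total weight has an exponential growth rate, the pressure, which is real analytic in $s$.

**Lemma 4.** *Let $m\ge3$. The limit (9) exists and is even, convex and analytic, with $\Lambda(0)<0$. It has a unique positive zero $\theta$, and $v=\Lambda'(\theta)>0$. There are sets $\mathcal W_n\subset\mathcal F_n$ such that*
$$M(w)=(v+o(1))\,n\ \text{ uniformly on }\mathcal W_n,\qquad p(\mathcal W_n)=e^{-(\theta v+o(1))n}. \tag{10}$$

*Proof.* On two-sided sequences the recursions for $\alpha$ and $\beta$ converge, and the limits depend exponentially weakly on distant letters. So
$$g_0=\ln\tfrac12(1+y_0\tanh h\,\tanh\alpha_{-1}),\qquad g_1=\tanh(\alpha_{-1}+hy_0+\beta_1)$$
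are Hölder. By the same contraction, their sums along $w$ differ by $O(1)$ from $\ln p(w)$ and $M(w)$.

Each flat word corresponds to between $1$ and $m+1$ walks on $\{0,\dots,m\}$. Read in double steps between even levels, these walks form a mixing subshift of finite type. Adding or deleting an end step changes a weight by a bounded factor. The quoted theorem therefore gives existence and analyticity.

Convexity follows from Hölder's inequality, and evenness from the symmetry $w\mapsto-w$. Every letter has conditional probability at least $\epsilon$, and flat words avoid $m+1$ consecutive pluses, so $\Lambda(0)<0$. The words $-w_0^n$ have probability at least $\epsilon^{8n}$, so (8) gives $\Lambda(s)\to\infty$ as $s\to\infty$. Convexity now gives the claims about $\theta$ and $v$.

Finally, give $\mathcal F_n$ the law proportional to $p(w)e^{\theta M(w)}$. Its normalizing constant is $e^{o(n)}$, and $n^{-1}\ln\mathbb E\,e^{uM}\to\Lambda(\theta+u)$. Chernoff's bound shows that $M/n\to v$ in probability. Take $\mathcal W_n=\{|M/n-v|\le\delta_n\}$, with $\delta_n\to0$ slowly enough that its probability under this law tends to one. This gives (10). ∎

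## 5 Active estimation with $k$ labels

### 5.1 Below the noise threshold

**Theorem 1.** *Let $2J/3\le h<2J$. For every $N$, $\mathbf y$, $\hat{\mathbf x}$ and every scheme with at most $k$ labels,*
$$|\Delta O|\le16\,(1+J/q)\,k .$$
*Moreover, there is $c>0$ such that $G^+(N,k)\ge ck$ whenever $N/k$ is large enough.*

*Proof.* Lemma 3 gives $W\le4k(C_0+2)$, and the upper bound follows from (6).

For the lower bound, consider a slot with observations $(-)^{m+3}\,{+}\,(-)^{m+2}$. By Lemma 1 and $h<2J$, the estimate is $-1$ throughout the slot. Supervise the site $j$ just before the plus. By (2), the label is $+1$ with probability bounded away from zero. In that case Lemma 1 shows that $j+1$ is the only unlabeled site of the slot that flips, and
$$\mathbb E[x_{j+1}|\mathbf y,x_j=1]=\tanh(J+h+\beta_{j+2})\ge\tanh h .$$
The walls make the contributions of different slots additive. By (5), for large $N/k$ there are $k$ such slots with probability at least $\frac12$. ∎

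### 5.2 Above the noise threshold

From now on $m\ge3$. Let $\varphi\in(0,h/2)$ be the unique solution of $\varphi=f(h-\varphi)$, and put
$$\psi_0=-\varphi,\qquad\psi_{z+1}=f(\psi_z+h).$$
Then $\psi_1=\varphi$, and $\psi_0$ is the fixed point of $u\mapsto f(f(u+h)-h)$. Thus $\psi_z$ is the field transmitted by an infinite alternating sequence ending in a minus, followed by $z$ pluses. Define
$$h_*=h+\psi_{\lfloor(m-1)/2\rfloor}+\psi_{\lceil(m-1)/2\rceil},\qquad p_*=\tfrac12(1+\tanh h_*). \tag{11}$$
By (2), $p_*$ is the posterior probability of $+1$ at the center of a run of exactly $m$ pluses in an alternating background. Since $h_*>h$, we have $p_*>1-\epsilon>\frac12$.

**Theorem 2.** *Let $0<h<2J/3$. As $N/k\to\infty$, uniformly in $k\ge1$,*
$$G^\pm(N,k)=\pm\Big(\frac{2p_*}{\theta}+o(1)\Big)\,k\ln\frac Nk .$$
*The same formulas hold if only batch schemes are allowed.*

Section 5.3 constructs batch schemes that reach these values. Sections 5.4 and 5.5 bound $|\Delta\bar O|$ for all schemes.

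### 5.3 An optimal batch scheme

Fix an integer $R$. For $w\in\mathcal F_n$ form the pattern
$$(-)^{m+2}\;\underbrace{(+-)^R\;(+)^m\;(-+)^R\;u\;w\;u'}_{\text{core}}\;(+)^{m+2}. \tag{12}$$
Here $u$ and $u'$ are runs of at most $m$ minuses. They are chosen so that the walk $S$ of the core starts at $0$, stays in $[0,m]$ and ends at $0$. Pad the pattern on the right with pluses to the common length $n'=n+4R+5m+4$.

By Lemma 1 the two walls are fixed, so the core is minimized independently of the rest of the chain. Between the walls a configuration has an odd number of sign changes, or *kinks*, say after the sites $i_1<\dots<i_{2r+1}$. Up to a constant, its energy is
$$2hS_{i_1}+\sum_{l=1}^r\big[\,4J-2h(S_{i_{2l}}-S_{i_{2l+1}})\,\big].$$
Every bracket is positive by (1). The minimizers therefore have a single kink, placed at any zero of $S$.

Call the pattern *ready* if $\hat{\mathbf x}$ has its kink at the right end of the core. Given $\mathbf y$, disjoint patterns are ready independently, each with probability at least $1/n'$.

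In a ready pattern, supervise the $\lceil m/2\rceil$-th site $j$ of the run $(+)^m$. By (2) and (11),
$$p(x_j=1|\mathbf y)=p_*+O(\rho^R).$$
If $x_j=-1$, nothing changes. If $x_j=1$, the kink moves to the start of that run, and all of $w$ flips to $+1$. By (3), this label contributes
$$2\big(p_*+O(\rho^R)\big)\big(M(w)+O_R(1)\big) \tag{13}$$
to $\Delta O$. Contributions of disjoint patterns add.

Now fix $\delta\in(0,1)$ and take $n=\lfloor(1-\delta)L/(\theta v)\rfloor$. At most $m+1$ words give the same pattern. By (4), the patterns built from $\mathcal W_n$ thus have total probability at least $c_R\,p(\mathcal W_n)$, with $c_R>0$. By (5) and (10), the number of slots containing such a pattern, and ready, dominates a binomial variable with mean
$$Ne^{-(1-\delta+o(1))L}=k\,e^{(\delta+o(1))L}.$$
By Chebyshev's inequality there are at least $k$ of them with probability tending to one. Supervise $k$ of them when this happens, and do nothing otherwise. Then (13) gives
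$$\Delta\bar O\ge2\big(p_*-O(\rho^R)\big)\big(1-\delta-o(1)\big)\,kL/\theta .$$
Letting $\delta\to0$ and $R\to\infty$ proves the lower bound on $G^+$.

Using the words $-w$, $w\in\mathcal W_n$, in (12) reverses the sign of $M$ in (13) and changes none of the estimates. This proves the corresponding upper bound on $G^-$.

### 5.4 Spins that can overturn a long stretch

We next show that no spin able to overturn a long stretch on its own is appreciably more likely to be wrong than the one supervised above.

We need three properties of $\psi$. First, the increments $\psi_{z+1}-\psi_z$ are positive and decreasing, because $f$ is an increasing contraction. The first one is $2\varphi<h$. In particular,
$$h+\psi_z+\psi_{z'}\le h_*\qquad\text{if }z,z'\ge0,\ z+z'=m-1. \tag{14}$$

Second,
$$f(\psi_z+hy)\le\psi_{z+y}\qquad\text{if }y=\pm1,\ z\ge0,\ z+y\ge0. \tag{15}$$
For $y=1$ this is the definition. For $y=-1$, apply the increasing contraction $u\mapsto f(f(u+h)-h)$ to $\psi_{z-1}$, which is at least its fixed point $\psi_0$.

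Third, the limit $\psi_\infty\in(0,J)$ satisfies
$$\psi_\infty\le\psi_{m-1}+2h. \tag{16}$$
To see this, put $\xi_z=e^{-2\psi_z}$, $\gamma=e^{2h}$ and $\kappa=e^{-2J}$. The recursion becomes $\xi\mapsto(\xi+\kappa\gamma)/(\gamma+\kappa\xi)$, whose derivative lies in $(0,1/\gamma)$. Its fixed point obeys
$$(\gamma-1)\xi_\infty=\kappa(\gamma-\xi_\infty^2)\ge\kappa(1-\xi_\infty).$$
Using $\xi_1<1$, $\kappa^{-1}\le\gamma^{(m+1)/2}$ and $m\ge3$, we get
$$\frac{\xi_{m-1}}{\xi_\infty}\le1+\gamma^{2-m}\,\frac{1-\xi_\infty}{\xi_\infty}\le1+\gamma^{(5-m)/2}(\gamma-1)\le\gamma^2,$$
which is (16).

**Lemma 5.** *Fix $\mathbf y$, $\hat{\mathbf x}$ and $R\ge1$. Suppose that, for some labels, a component contains a single label, at site $j$, and has a piece with more than $R$ sites. Then*
$$p(x_j\ne\hat x_j|\mathbf y)\le p_*+J\rho^R .$$

*Proof.* By Lemma 2 and symmetry, we may take the component to be $(c,d]$, with $d>j+R$ and $\hat x=-1$ on it. Let the run of minus spins of $\hat{\mathbf x}$ containing it begin at site $a+1$. Write $S_i=y_1+\dots+y_i$.

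*Constraints on the walk.* For $a\le i<e\le d$, let $\Gamma(i,e)\ge0$ be the energy cost of flipping $\hat{\mathbf x}$ on $(i,e]$. Suppose that $j\le e<d$. The difference $\Gamma(i,e)-\Gamma(i,d)$ does not depend on $i$. For $i=c$ it is the cost of resetting $\tilde{\mathbf x}$ to $\hat{\mathbf x}$ on $(e,d]$, which is strictly positive because $\tilde{\mathbf x}$ is a nearest minimizer. Hence $\Gamma(i,e)>0$, that is,
$$h(S_e-S_i)<\begin{cases}2J,&i>a,\\0,&i=a>0,\\J,&i=a=0.\end{cases}$$
Put
$$S^*=\max_{j\le e\le j+R}S_e,\qquad b=S^*-S_j\ge0,\qquad z_i=m+S_i-S^* .$$
By (1), $z_i\ge0$ for $a\le i\le j$. Moreover, $z_a\ge m+1$ if $a>0$, and $z_a\ge1$ if $a=0$.

*The field from the right.* Downward induction using (15) gives
$$\beta_{i+1}\le\psi_{S^*-S_i}+2J\rho^{\,j+R-i}\qquad(j\le i\le j+R).$$
The initial case $i=j+R$ holds because all fields lie in $[-J,J]$. Thus $\beta_{j+1}\le\psi_b+2J\rho^R$.

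*The field from the left.* Put $\ell_z=\psi_\infty-(m+1-z)h$ and $\chi_z=\max(\psi_z,\ell_z)$. We claim that $\chi$ also satisfies (15). This is clear when $\chi_z=\psi_z$. That case includes $z+y=0$, since then $z=1$ and $\ell_1<J-mh\le0<\psi_1$. In the remaining case $z+y\ge1$, and
$$f(\ell_z+hy)=f(\ell_{z+y})\le\max(\ell_{z+y},0)\le\chi_{z+y}.$$
Without labels, induction gives $\alpha_i\le\psi_\infty$ for all $i$, and $\alpha_0=0$. The bounds on $z_a$ therefore imply $\alpha_a\le\chi_{z_a}$. Propagating this forward gives $\alpha_{j-1}\le\chi_z$, where $z=z_{j-1}=m-b-y_j$.

*The total field.* We show that $\chi_z+hy_j+\psi_b\le h_*$.

- If $\chi_z=\psi_z$ and $y_j=1$, this is (14).
- If $\chi_z=\psi_z$ and $y_j=-1$, then $z+b=m+1$. Lowering the two indices by a total of two reduces $\psi_z+\psi_b$ by at most $2h$, and (14) applies.
- If $\chi_z=\ell_z$, then (16) and (14) give
$$\chi_z+hy_j+\psi_b=\psi_\infty-(b+1)h+\psi_b\le\psi_\infty-h+\psi_0\le h+\psi_{m-1}+\psi_0\le h_* .$$

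The field in (2) is therefore at most $h_*+2J\rho^R$, which proves the lemma. ∎

### 5.5 The bound for adaptive schemes

Fix $R\ge2$ and $s\in(0,\theta)$. Put $t=L/s$, and take $N/k$ so large that $t\ge4R$.

**Large scores are rare.** Let $T_j$ be the largest value of $\sum_l|M(w_l)|$ over all ways of choosing an interval containing $j$ and cutting its observations into at most $2R+10$ flat words $w_l$. A given concatenation $w_1\cdots w_r$ can cover $j$ in at most $\sum_l|w_l|\le r\prod_l|w_l|$ positions. By (4),
$$\mathbb E\,e^{sT_j}\le\sum_{r\le2R+10}r\,\Big(2\sum_{w\text{ flat}}|w|\,p(w)\,e^{s|M(w)|}\Big)^r=:C. \tag{17}$$
This is finite because $\Lambda(\pm s)<0$, and it does not depend on $j$ or $N$. Consequently
$$\mathcal E:=\sum_{j=1}^N(T_j-t)_+\qquad\text{satisfies}\qquad\mathbb E\,\mathcal E\le NCe^{-st}/s=Ck/s. \tag{18}$$

**Weights of the labels.** Call a site $j$ *major* if some assignment of labels produces a component whose only label is at $j$ and whose score exceeds $t/2$. This property depends only on $\mathbf y$ and $\hat{\mathbf x}$. The score of a piece is at most its length, so such a component has a piece longer than $R$, and Lemma 5 applies.

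Call a query at $j$ *fresh* if $j$ is major and no earlier label within distance $R$ has the value $-\hat x_j$. For a fresh query, consider the nearest earlier label on each side. If it is within distance $R$, it only pushes the field at $j$ towards $\hat x_j$. If it is farther away, it changes that field by at most $2J\rho^R$. Given the past, a fresh query therefore contradicts $\hat x_j$ with probability at most $p_*+3J\rho^R$.

Give each query the weight
$$\omega_j=\begin{cases}1,&\text{if it is fresh and }x_j\ne\hat x_j,\\0,&\text{if it is fresh and }x_j=\hat x_j,\\\frac12,&\text{if it is not fresh.}\end{cases}$$
Freshness is known before the label is seen, and $p_*>\frac12$. Hence
$$\mathbb E\sum_{j\in V}\omega_j\le k\,(p_*+3J\rho^R). \tag{19}$$

**Lemma 6.** *For every outcome of every scheme, $W\le t\sum_{j\in V}\omega_j+\mathcal E$.*

*Proof.* Assign each piece to an adjoining label of its component. Every label in a component contradicts $\hat{\mathbf x}$, so it has positive weight.

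List the labels of positive weight from left to right. Link two consecutive ones if they are within distance $R$ or lie in the same component. Cut every maximal linked chain with at least two labels into groups of two or three consecutive labels. Each unlinked label forms a group by itself. It suffices to show that the score assigned to a group with first label $j$ is at most
$$t\cdot(\text{weight of the group})+(T_j-t)_+ . \tag{20}$$

Consider the smallest interval containing a group and its pieces. It consists of at most three labeled sites, two outer pieces and two gaps. Each gap is either a single piece or has fewer than $R$ sites. So the interval can be cut into at most $2R+7$ flat words, namely the flat words of the assigned pieces and single letters. The score of the group is therefore at most $T_j$. This proves (20) for all groups of weight at least one.

The remaining groups consist of an unlinked label $j$ of weight $\frac12$. If it confirms $\hat x_j$, its score is zero. Otherwise it is the only label of a component $D$. If $j$ is not major, the score of $D$ is at most $t/2$, as required.

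Suppose finally that $j$ is major. Since the query is not fresh, some earlier label $j'$ within distance $R$ has the value $-\hat x_j$. Since $j$ is unlinked, $\omega_{j'}=0$. Thus $j'$ is major and $\hat x_{j'}=x_{j'}=-\hat x_j$.

Let $D'$ be a component witnessing that $j'$ is major. By Lemma 2, $\hat x$ is constant on each of $D$ and $D'$. The signs are opposite, so the two intervals are disjoint. Together with the gap between them, they can be cut into at most $R+10$ flat words, including the flat words of their pieces. Hence
$$\operatorname{score}(D)\le T_j-\operatorname{score}(D')\le T_j-t/2\le t/2+(T_j-t)_+ ,$$
which is (20). ∎

Combining Lemma 6 with (6), (18) and (19), we find that every scheme satisfies
$$|\Delta\bar O|\le\frac{2(p_*+3J\rho^R)}{s}\,kL+O_{R,s}(k).$$
Divide by $kL$ and let $N/k\to\infty$, then let $s\uparrow\theta$ and $R\to\infty$. Together with Section 5.3, this proves Theorem 2. ∎

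## 6 Comparison with heuristic schemes

By a *frustrated domain* we mean a maximal interval of sites at each of which the MAP sequences do not all agree. Put
$$p_0=\tfrac12\big(1+\tanh(h-2\varphi)\big),$$
so that $p_0<1-\epsilon<p_*$.

**Theorem 3.** *Let $0<h<2J/3$ and $N/k\to\infty$.*

1. *If the $k$ sites are chosen independently of the data, then $\Delta\bar O=O(k)$.*
2. *If the $k$ sites with the smallest $|\mathbb E[x_i|\mathbf y]|$ are supervised (batch uncertainty sampling [9]), then $\Delta\bar O\le(p_0/p_*+o(1))\,G^+(N,k)$.*
3. *Suppose that $2J/h$ is not an integer. If one site, chosen by any rule, is supervised in each of the $k$ longest frustrated domains (or in all of them, if there are fewer), then $\Delta\bar O=o\big(G^+(N,k)\big)$.*

*Proof.* Use the notation of Section 5.5. The pieces adjoining a label $j$ have total score at most $T_j$. Hence
$$W\le\sum_{j\in V:\,x_j\ne\hat x_j}T_j\le t\,\#\{j\in V:x_j\ne\hat x_j\}+\mathcal E. \tag{21}$$

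(1) This follows from (6), (17) and the first inequality in (21).

(2) At the center of an alternating word of length $4R+1$, the field in (2) has absolute value $h-2\varphi+O(\rho^R)$. By (5), there are at least $k$ such sites with probability tending to one. On that event, given $\mathbf y$ and $\hat{\mathbf x}$, each selected label contradicts $\hat{\mathbf x}$ with probability at most $p_0+O(\rho^R)$. Apply (21), (18) and (6), and let $s\uparrow\theta$ and $R\to\infty$.

(3) Since $J>0$, we have $H(\mathbf x\vee\mathbf x')+H(\mathbf x\wedge\mathbf x')\le H(\mathbf x)+H(\mathbf x')$. So the pointwise maximum and minimum of all MAP sequences are MAP sequences. They differ exactly on the frustrated domains. The flipping argument of Lemma 2 bounds every subword sum in a domain by $2J/h<m+1$ in absolute value, so domains are flat.

The costs of flipping the separate domains in the minimal MAP sequence are nonnegative and sum to zero. Each is therefore zero, and one label per domain is always consistent with some MAP sequence. Thus $\tilde{\mathbf x}$ is a MAP sequence, and all pieces lie in the supervised domains. Writing $M^*(w)$ for the maximum of $|M|$ over the subwords of $w$, we get
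$$W\le4\sum_{\text{supervised domains}}M^* .$$

Let $\mu=-\Lambda(0)>0$ and fix $\delta\in(0,1)$. Since $\Lambda$ is even and analytic, $\Lambda'(0)=0$. We can therefore choose $0<s<\min(\theta,1)$ with
$$\Lambda(s)\le-\mu\,(1-s\delta/2).$$
Put $n=\lfloor(1-s\delta/4)L/\mu\rfloor$. The core of (12) is a frustrated domain, and $p(\mathcal F_n)=e^{-(\mu+o(1))n}$. The count in Section 5.3 shows that, with probability tending to one, at least $k$ domains have length at least $n$. By (21) and (18), the complementary event contributes $o(kL)$ to $\mathbb EW$.

On the main event,
$$\sum_{\text{supervised domains}}M^*\le k\delta L+\sum_{\text{flat intervals of length}\ \ge n}(M^*-\delta L)_+ .$$
Split a flat word into a prefix, a subword attaining $M^*$, and a suffix. Using (4) and $\Lambda(0)\le\Lambda(s)$, we obtain
$$\sum_{w\in\mathcal F_l}p(w)e^{sM^*(w)}\le e^{(\Lambda(s)+o(1))\,l}.$$
The sum over flat intervals therefore has expectation at most
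$$Ne^{-s\delta L+n\Lambda(s)+o(L)}\le Ne^{-(1+s\delta/4)L+o(L)}=o(k).$$
Hence $\mathbb EW\le4\delta kL+o(kL)$. Since $\delta$ is arbitrary, (6) and Theorem 2 complete the proof. ∎

## 7 Conclusion

### 7.1 Discussion of the results

Among the infinitely many transitions of the MAP estimate, the third one decides whether the value of a label is bounded. Labels overturn only stretches on which the observations nearly balance. On three levels, such stretches also have balanced posteriors, up to a boundary term. On four levels they need not, by (7). For $J=1.5$, the value simulated in [1], the threshold is $\epsilon\approx0.119$, exactly where the range of overlap gains plotted there ends.

Above the threshold, the optimal scheme makes two separate choices. It selects a frustrated domain whose posterior magnetization strongly opposes $\hat{\mathbf x}$, which accounts for the factor $L/\theta$. Within that domain it supervises the center of a run of $m$ observations that $\hat{\mathbf x}$ overrules, which accounts for $p_*$. Length alone is a poor guide, because the magnetization of a typical long domain is sublinear in its length.

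The logarithm measures how much a label can repair the MAP estimator. The information in the label remains local: by (2), each label changes the posterior means at the other sites by at most $2C_0$ in total. The estimator $\operatorname{sign}\mathbb E[x_i|\cdot]$ therefore gains at most $4C_0k$ at every noise level. The patterns behind Theorem 2 are rare, and the logarithmic term may dominate only for very long sequences.

The most harmful scheme supervises the same kind of site as the optimal one. For large $R$, the estimate at that site is correct with probability less than $\epsilon$. Thus an arbitrarily harmful label can sit at a site where the MAP estimate is probably wrong. Whether harmful labels can occur at sites of low classification probability was also asked in [11].

### 7.2 Open problems

For $2J/3\le h<2J$ we have found the order of $G^+$ but not its leading constant. For uncertainty sampling, Theorem 3 proves a loss of at least a constant factor, and we do not know whether its gain is $o(kL)$. We have also not determined the sign of the average gain from randomly placed labels. Finally, Lemma 3 relies on there being only two transfer matrices, interchanged by spin reversal. It would be interesting to classify the channels for which arbitrarily long stretches can be overturned while the value of a label stays bounded.
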